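# CLOSED SUMS OF CONVEX SETS IN GENERAL BANACH SPACES: A JAMES THEOREM FOR L-EMBEDDED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded closed convex subset $A$ of a real Banach space $E$ is shown to be weakly compact if $A-T(A)$ is closed for every shear $T$. For the unit ball this result has a sharp form. The space $E$ is an L-summand in its bidual if and only if any three images of its unit ball under shears with $\|T-I\|\le 1$ have a closed sum. This is also equivalent to the exactness of the infimal convolution of any three functions $\|\cdot\|-f$ with $f\in E^*$, $\|f\|<1$. With any bound greater than 1 on the shears, two images already force reflexivity. As an application, L-embeddedness is separably determined and passes from $E$ to $L^1(\mu,E)$.

**Keywords** Sum of convex sets, Infimal convolution, James' theorem, L-embedded space

**2020 MR Subject Classification** 46B10, 46B04, 46E40, 52A07

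## §1. Introduction

Throughout, $E\neq\{0\}$ is a real Banach space and $B_E$ is its closed unit ball. Two existence questions underlie convex duality. One is whether the difference of two closed convex sets is closed. The other is whether the infimal convolution

$$\Phi\Box\Psi(z)=\inf\{\Phi(x)+\Psi(y);\ x+y=z\}$$

is exact, that is, whether the infimum is attained for every $z$. From the duality theorem of H. Attouch and H. Brezis [3], F. Zhou derived, among other things, the following answers. Here $D(\Phi^*)$ is the effective domain of the conjugate of $\Phi$.

**Theorem 1.1.**$^{[22]}$ *Suppose that $E$ is reflexive.*

(1) *If $A$ and $B$ are closed convex sets and one of them is bounded, then $A-B$ is closed.*

(2) *If $\Phi,\Psi$ are proper lower semi-continuous convex functions and $\bigcup_{\lambda\ge0}\lambda(D(\Phi^*)-D(\Psi^*))$ is a closed linear subspace of $E^*$, then $\Phi\Box\Psi$ is exact.*

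Both statements fail in every nonreflexive space. By James' theorem [13], such a space has a functional $f$ which does not attain its norm. Then $B_E-\ker f$ is an open strip, and the infimal convolution of the norm with the indicator function of $\ker f$ is not exact. See [16, 19] for related characterizations of Tauberian operators and of reflexivity.

This counterexample depends on the freedom to choose the second set. We ask what remains of Theorem 1.1 when the sets or functions are given, and may only be perturbed linearly. Stability of closedness has been studied in finite dimensions for linear perturbations [5, 9], and in reflexive spaces for uniform perturbations of the sets [1].

A *shear* in the direction of a unit vector $u\in E$ is an operator

$$Tx=x+\langle f,x\rangle u,\qquad f\in E^*,\quad \langle f,u\rangle=0 .$$

It is an automorphism of $E$, and $\|T-I\|=\|f\|$. Our first result says that, for bounded sets, closedness which survives all shears always comes from weak compactness.

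**Theorem 1.2.** *For nonempty bounded closed convex sets $A,B\subset E$, the following are equivalent:*

(1) *$A-T(B)$ is closed for every shear $T$;*

(2) *whenever $a_k\in A$, $b_k\in B$ and $a_k-b_k$ converges in norm, $(b_k)$ has a weakly convergent subsequence.*

*In particular, $A$ is weakly compact if and only if $A-T(A)$ is closed for every shear $T$. If $A-B$ has empty interior, it suffices in* (1) *to use the shears with $\|T-I\|<\varepsilon$, for any one $\varepsilon>0$.*

For balls the size of the shears matters, and a well-known class of spaces appears at the critical size. The space $E$ is *semi-L-embedded* if for each $\xi\in E^{**}$ there is $\pi(\xi)\in E$ such that

$$\|\xi-x\|=\|\xi-\pi(\xi)\|+\|\pi(\xi)-x\|\quad\text{for all }x\in E. \tag{1.1}$$

It is *L-embedded*, or an L-summand in its bidual, if moreover $\pi$ is linear. Reflexive spaces, $L^1$ spaces, preduals of von Neumann algebras and the Hardy space $H^1$ are L-embedded. We refer to [11, Chapter IV] for the theory of this class and to [4] for its fixed point theorem. There are semi-L-embedded spaces which are not L-embedded [17].

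Say that $E$ has property $(C_{n,r})$ if

$$T_1(B_E)+\cdots+T_n(B_E)\ \text{ is closed for all shears } T_i \text{ with } \|T_i-I\|\le r .$$

Our main result is the following

**Theorem 1.3.** (1) *$E$ is reflexive if and only if it has $(C_{2,r})$ for some $r>1$.*

(2) *$E$ is semi-L-embedded if and only if it has $(C_{2,1})$.*

(3) *$E$ is L-embedded if and only if it has $(C_{3,1})$. It then has $(C_{n,1})$ for every $n$.*

(4) *If $E$ has $(C_{2,r})$ for some $r>0$, then $E$ is weakly sequentially complete. Hence it is reflexive or contains an isomorphic copy of $\ell^1$.*

There is a parallel statement for functions. For $f\in E^*$ with $\|f\|<1$, put $N_f(x)=\|x\|-\langle f,x\rangle$. The domain of $N_f^*$ is a ball with $0$ in its interior, so any two of these functions satisfy the hypothesis of Theorem 1.1(2).

**Theorem 1.4.** *$E$ is L-embedded if and only if $N_f\Box N_g\Box N_h$ is exact for all $f,g,h$ in the open unit ball of $E^*$. It is semi-L-embedded if and only if $N_f\Box N_g$ is exact for all such $f,g$.*

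Thus L-embeddedness, like reflexivity, is equivalent to the solvability of elementary extremal problems posed in $E$ itself. Such problems can be restricted to separable subspaces, and they can be solved pointwise under an integral. This gives

**Theorem 1.5.** (1) *$E$ is L-embedded if and only if each separable subspace of $E$ lies in a closed separable L-embedded subspace.*

(2) *If $E$ is L-embedded, so is the Bochner space $L^1(\mu,E)$ for every positive measure $\mu$.*

Statement (2) is known when $E$ is reflexive or is the predual of a von Neumann algebra. To our knowledge the general case is new.

We build on several earlier ideas. The main tool is a local form of James' theorem due to W. B. Moors and S. J. White [15]. The roles of the numbers two and three recall the ball intersection properties of Alfsen and Effros [2] and Lima [14], which in our situation would be conditions on $E^\perp\subset E^{***}$. Theorem 1.3(4) extends Godefroy's theorem that L-embedded spaces are weakly sequentially complete (see [11, §IV.2]). The use of James' theorem with pointwise optimization in Bochner spaces goes back at least to Diestel [8].

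Notation is fixed in §2. In §3 we prove a quantitative statement on sums of arbitrary bounded closed convex sets and deduce Theorem 1.2. Theorems 1.3 and 1.4 are proved in §4, and Theorem 1.5 in §5.

## §2. Preliminaries

We regard $E$ as a subspace of $E^{**}$ and write $d(\xi)=\operatorname{dist}(\xi,E)$ for $\xi\in E^{**}$. For a convex set $A\subset E$, let $\widetilde A$ be its weak\* closure in $E^{**}$. By Mazur's theorem, $\widetilde A\cap E$ is the norm closure of $A$. By Goldstine's theorem, $\widetilde{B_E}=B_{E^{**}}$.

The shear determined by $f$ and $u$ is written $I+f\otimes u$. Its second adjoint sends $\xi$ to $\xi+\langle\xi,f\rangle u$. The shears in a fixed direction form a group, in which the functionals add.

If (1.1) holds, $\pi(\xi)$ is the unique nearest point to $\xi$ in $E$. Hence $\pi(\lambda\xi+x)=\lambda\pi(\xi)+x$ for $\lambda\in\mathbb R$ and $x\in E$. It follows that

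$$\sum_{i=1}^n\xi_i\in E\quad\Longrightarrow\quad\sum_{i=1}^n\pi(\xi_i)=\sum_{i=1}^n\xi_i \tag{2.1}$$

for $n=2$ if $E$ is semi-L-embedded, and for every $n$ if $E$ is L-embedded.

For a Banach space $Z$ and a nonempty bounded convex set $G\subset Z\times\mathbb R$, put

$$\varphi_G(f)=\sup\{t+\langle f,x\rangle;\ (x,t)\in G\},\qquad f\in Z^*. \tag{2.2}$$

This is a Lipschitz convex function on $Z^*$. Its subdifferential $\partial\varphi_G(f)$ is a subset of $Z^{**}$.

## §3. Proof of Theorem 1.2

The first lemma is a case of [15, Theorem 4.13]. A complete proof, by the method of Pryce [18], is included in the Appendix.

**Lemma 3.1.** *If the supremum in* (2.2) *is attained for every $f$ in a norm open set $U\subset Z^*$, then $\partial\varphi_G(f)\subset Z$ for every $f\in U$.*

We turn it into an inequality with the exact constant.

**Lemma 3.2.** *Let $r>0$ and $\xi\in Z^{**}$. Suppose that, whenever $\|f\|<r$, the supremum in* (2.2) *is attained and $\langle\xi,f\rangle\le\varphi_G(f)$. Then*

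$$r\operatorname{dist}(\xi,Z)\le\varphi_G(0).$$

**Proof.** We have $\varphi_G(0)\ge0$. If the conclusion fails, choose $0<s<r$ and $0<\kappa<\operatorname{dist}(\xi,Z)$ with $\varphi_G(0)<s\kappa$. The continuous convex function $\psi=\varphi_G-\xi$ is nonnegative on $sB_{Z^*}$. Ekeland's principle [10] gives $f\in sB_{Z^*}$ such that

$$\psi(f)+\kappa\|f\|\le\psi(0),\qquad \psi(g)+\kappa\|g-f\|\ge\psi(f)\quad\text{for all }g\in sB_{Z^*}.$$

The first inequality shows that $\|f\|<s$. So $f$ is a local, hence global, minimizer of $\psi+\kappa\|\cdot-f\|$. The sum rule for continuous convex functions gives $\alpha\in\partial\varphi_G(f)$ with $\|\alpha-\xi\|\le\kappa$. By Lemma 3.1, $\alpha\in Z$, contrary to the choice of $\kappa$.

The next proposition is the central step. If a sum stays closed under small shears, then weak compactness can be lost only at points lying correspondingly deep inside the sum.

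**Proposition 3.1.** *Let $A_1,\dots,A_n\subset E$ be nonempty bounded closed convex sets, let $\|u\|=1$ and $r>0$. Suppose that $\sum_iT_i(A_i)$ is closed for all shears $T_i$ in the direction $u$ with $\|T_i-I\|<r$. If $\xi_i\in\widetilde{A_i}$ and $z=\sum_i\xi_i\in E$, then*

$$z+tu\in A_1+\cdots+A_n\quad\text{for}\quad 0\le t\le r\sum_{i=1}^n d(\xi_i). \tag{3.1}$$

**Proof.** Let $q:E\to E/\mathbb Ru$ be the quotient map, and give $Z=(E/\mathbb Ru)^n$ the sum norm. Then $Z^*=(u^\perp)^n$ with the maximum norm. Put $\xi=(q^{**}\xi_i)_i\in Z^{**}$. Since $(E/\mathbb Ru)^{**}=E^{**}/\mathbb Ru$ isometrically,

$$\operatorname{dist}(\xi,Z)=\sum_i d(\xi_i).$$

Consider the bounded convex set

$$G=\Big\{\big((qa_i)_i,\,t\big);\ a_i\in A_i,\ t\in\mathbb R,\ \sum_i a_i=z+tu\Big\}.$$

For $f=(f_i)\in Z^*$ with $\|f\|<r$, put $T_i=I+f_i\otimes u$ and $S_f=\sum_iT_i(A_i)$. The identity $\sum_iT_ia_i=\sum_ia_i+\sum_i\langle f_i,a_i\rangle u$ gives

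$$J_f:=\{t+\langle f,x\rangle;\ (x,t)\in G\}=\{s\in\mathbb R;\ z+su\in S_f\}.$$

As $S_f$ is closed and bounded, $J_f$ is compact. Moreover,

$$z+\langle\xi,f\rangle u=\sum_iT_i^{**}\xi_i\in\widetilde{S_f}\cap E=S_f,$$

so $\langle\xi,f\rangle\in J_f$. Hence $G$ is nonempty, the supremum $\varphi_G(f)=\max J_f$ is attained, and $\langle\xi,f\rangle\le\varphi_G(f)$.

Lemma 3.2 now gives $\max J_0\ge r\sum_id(\xi_i)$. Since $J_0$ is an interval containing $0$, this is (3.1).

**Proof of Theorem 1.2.** Assume (2), let $T=I+f\otimes u$ be a shear, and let $a_k-Tb_k\to w$ with $a_k\in A$, $b_k\in B$. Along a subsequence $\langle f,b_k\rangle$ converges, and then $a_k-b_k$ converges in norm. Along a further subsequence, $b_k$ converges weakly to some $b\in B$. Then $a_k$ converges weakly to $w+Tb$, which therefore lies in $A$. Thus $w\in A-T(B)$.

Assume (1) and fix a unit vector $u$. For shears $T_1,T_2$ in the direction $u$, the set

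$$T_1(A)+T_2(-B)=T_1\big(A-T_1^{-1}T_2(B)\big) \tag{3.2}$$

is closed. Let $a_k-b_k\to z$, and let $\eta\in E^{**}$ be a weak\* cluster point of $(b_k)$. Then $z+\eta\in\widetilde A$. Proposition 3.1, applied to $A$ and $-B$, gives

$$z+2r\,d(\eta)u\in A-B\quad\text{for every } r>0. \tag{3.3}$$

Since $A-B$ is bounded, $\eta\in E$. So $\{b_k\}$ is relatively weakly compact, and (2) follows from the Eberlein-Šmulian theorem.

If (1) is known only for $\|T-I\|<\varepsilon$, the inclusion in (3.3) still holds for $r=\varepsilon/2$ and every unit vector $u$. The convex set $A-B$ then contains a ball of radius $\varepsilon d(\eta)$. If its interior is empty, we again get $\eta\in E$.

Finally, for $B=A$, the choice $a_k=b_k$ shows that (2) implies the weak compactness of $A$. The converse is clear.

## §4. Proofs of Theorems 1.3 and 1.4

Both proofs pass through the following condition on the bidual:

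$$\Big\|\sum_{i=1}^n\xi_i\Big\|+r\sum_{i=1}^n d(\xi_i)\le n\max_i\|\xi_i\|\quad\text{whenever }\xi_i\in E^{**},\ \sum_{i=1}^n\xi_i\in E. \tag{$I_{n,r}$}$$

**Lemma 4.1.** (1) *If $(I_{2,r})$ holds for some $r>1$, then $E$ is reflexive.*

(2) *If $(I_{2,1})$ holds, then $E$ is semi-L-embedded.*

(3) *If $(I_{3,1})$ holds, then $E$ is L-embedded.*

(4) *If $(I_{2,r})$ holds for some $r>0$, then $E$ is weakly sequentially complete.*

**Proof.** Applied to $\xi-x$ and $y-\xi$, condition $(I_{2,r})$ reads

$$\|x-y\|+2r\,d(\xi)\le2\max\{\|\xi-x\|,\|\xi-y\|\}\qquad(\xi\in E^{**},\ x,y\in E). \tag{4.1}$$

(1) Take $y=x$ and then the infimum over $x$. We get $r\,d(\xi)\le d(\xi)$, so $d(\xi)=0$.

(2) Fix $\xi$, and for $\delta\ge0$ put $K_\delta=\{x\in E;\ \|\xi-x\|\le d(\xi)+\delta\}$. These sets are closed, and nonempty for $\delta>0$. By (4.1), $\operatorname{diam}K_\delta\le2\delta$. By completeness, $K_0$ consists of one point $\pi(\xi)$.

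Let $x\in E$ and $\delta=\|\xi-x\|-d(\xi)$. The set $K_\delta$ contains both $x$ and the ball $\pi(\xi)+\delta B_E$. Therefore $\|x-\pi(\xi)\|+\delta\le2\delta$, that is,

$$\|\xi-\pi(\xi)\|+\|\pi(\xi)-x\|\le\|\xi-x\| .$$

With the triangle inequality this gives (1.1).

(3) Let $\xi_1+\xi_2=z\in E$ and $m=\max\{\|\xi_1\|,\|\xi_2\|\}$. Choose a unit vector $u$ with $z=\|z\|u$, and apply $(I_{3,1})$ with $\xi_3=mu$. This yields $(I_{2,1})$. So $\pi$ exists by (2), and it is homogeneous by §2.

To prove that $\pi$ is additive, take $\xi,\eta\in E^{**}$ and put

$$v_1=\xi-\pi(\xi),\qquad v_2=\eta-\pi(\eta),\qquad v_3=\pi(\xi+\eta)-\xi-\eta .$$

Then $\sigma_i:=\|v_i\|=d(v_i)$, and

$$w:=v_1+v_2+v_3=\pi(\xi+\eta)-\pi(\xi)-\pi(\eta)\in E.$$

Write $w=\|w\|u$ with $\|u\|=1$. Put $m=\max_i\sigma_i$ and $\xi_i=v_i+(m-\sigma_i)u$. We have $\|\xi_i\|\le m$ and $d(\xi_i)=\sigma_i$, so $(I_{3,1})$ gives

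$$\Big(\|w\|+3m-\sum_i\sigma_i\Big)+\sum_i\sigma_i\le3m .$$

Hence $w=0$.

(4) Suppose that a weakly Cauchy sequence $(x_k)$ has weak\* limit $\xi\notin E$. Put $c=r\,d(\xi)>0$ and $C=2\sup_k\|x_k\|$. Applying (4.1) to the points $x_k\pm y$, we get

$$\max_\pm\|y\pm(\xi-x_k)\|\ge\|y\|+c\qquad(y\in E,\ k\ge1).$$

The norm of $E^{**}$ is weak\* lower semi-continuous. So for all $y$ and $k$ there are $m>k$ and a sign such that $\|y\pm(x_m-x_k)\|\ge\|y\|+c/2$.

Choose $\beta\in\,]0,1[$ with $C\beta/(1-\beta)\le c/4$. Starting from $s_0=0$, use the last inequality with $y=\beta^{-k}s_{k-1}$. We obtain vectors $y_k=\pm(x_{m_k}-x_k)$, with $m_k>k$, such that

$$s_k=s_{k-1}+\beta^ky_k\quad\text{satisfies}\quad\|s_k\|\ge\|s_{k-1}\|+\beta^kc/2 .$$

Let $s=\lim s_k$, and take $g\in B_{E^*}$ with $\langle g,s\rangle=\|s\|$. Since $\|s\|\ge\|s_k\|$,

$$\beta^k\langle g,y_k\rangle\ge\|s\|-\|s_{k-1}\|-\|s-s_k\|\ge\beta^kc/4 .$$

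This is impossible, because $(y_k)$ is weakly null.

**Proof of Theorem 1.3.** We treat the two directions in turn.

**Step 1.** Assume $(C_{n,r})$. Let $\xi_i\in B_{E^{**}}$ with $z=\sum_i\xi_i\in E$, and write $z=\|z\|u$ with $\|u\|=1$. Proposition 3.1 with $A_i=B_E$ gives

$$\|z\|+r\sum_id(\xi_i)\le n.$$

By homogeneity $(I_{n,r})$ holds. Lemma 4.1 now proves the "if" parts of (1), (2), (3) and the first assertion of (4). The second assertion of (4) follows from Rosenthal's theorem [20]: in a space without a copy of $\ell^1$, every bounded sequence has a weakly Cauchy subsequence.

**Step 2.** In a reflexive space all the sums in question are weakly compact. This completes (1).

Now let $E$ be L-embedded and $n$ arbitrary, or let $E$ be semi-L-embedded and $n=2$. Let $T_i=I+f_i\otimes u_i$ be shears with $\|u_i\|=1$ and $\|f_i\|\le1$. Let $w$ lie in the closure of $\sum_iT_i(B_E)$. By weak\* compactness there are $\xi_i\in B_{E^{**}}$ with

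$$w=\sum_i\xi_i+\sum_i\langle\xi_i,f_i\rangle u_i .$$

In particular $\sum_i\xi_i\in E$. Define

$$a_i=\pi(\xi_i)+\langle\xi_i-\pi(\xi_i),f_i\rangle u_i .$$

By (1.1) with $x=0$,

$$\|a_i\|\le\|\pi(\xi_i)\|+\|\xi_i-\pi(\xi_i)\|=\|\xi_i\|\le1.$$

Since $\langle f_i,u_i\rangle=0$, we have $T_ia_i=\pi(\xi_i)+\langle\xi_i,f_i\rangle u_i$. Summing and using (2.1), we get $w=\sum_iT_ia_i$. So $(C_{n,1})$ holds, and Theorem 1.3 is proved.

**Proof of Theorem 1.4.** Take $n=3$ for the first assertion and $n=2$ for the second. Give $Z=E^n$ the sum norm. For $f=(f_i)\in Z^*$ with $\|f\|=\max_i\|f_i\|<1$, put $p_f=N_{f_1}\Box\cdots\Box N_{f_n}$. This function is sublinear and satisfies $0\le p_f\le2\|\cdot\|$. It is therefore continuous and weakly lower semi-continuous. Note also that

$$(1-\|f\|)\sum_i\|x_i\|\le\sum_iN_{f_i}(x_i). \tag{4.2}$$

**Step 1.** Suppose that (1.1) and (2.1) hold. By (4.2), a minimizing sequence for $p_f(z)$ is bounded. It has a weak\* cluster point $(\xi_i)\in Z^{**}$, and

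$$\sum_i\xi_i=z,\qquad \sum_i\big(\|\xi_i\|-\langle\xi_i,f_i\rangle\big)\le p_f(z).$$

With $v_i=\xi_i-\pi(\xi_i)$, formula (1.1) gives

$$\|\xi_i\|-\langle\xi_i,f_i\rangle=N_{f_i}(\pi(\xi_i))+\|v_i\|-\langle v_i,f_i\rangle\ge N_{f_i}(\pi(\xi_i)).$$

By (2.1), $\sum_i\pi(\xi_i)=z$. So the infimum is attained at $(\pi(\xi_i))_i$.

**Step 2.** Conversely, suppose that every $p_f$ is exact. Let $\xi=(\xi_i)\in Z^{**}$ with $z=\sum_i\xi_i\in E$, and put $c=\sum_i\|\xi_i\|$. Fix $0<r<1$, and set

$$R=\frac{2c}{1-r},\qquad G=\Big\{(x,t)\in Z\times\mathbb R;\ \sum_ix_i=z,\ \ c-R\le t\le c-\|x\|\Big\}.$$

The set $G$ is bounded and convex. Let $\|f\|<r$. Since $p_f(z)\le2\|z\|\le2c$, inequality (4.2) shows that a minimizer $x$ for $p_f(z)$ has $\|x\|\le R$. Hence $G$ is nonempty, $\varphi_G(f)=c-p_f(z)$, and this supremum is attained.

By Goldstine's theorem there is a net $(x^\alpha)$ in $Z$ converging weak\* to $\xi$, with $\|x_i^\alpha\|\le\|\xi_i\|$ for each $i$. The sums $\sum_ix_i^\alpha$ converge weakly to $z$. Therefore

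$$p_f(z)\le\liminf_\alpha\sum_iN_{f_i}(x_i^\alpha)\le c-\langle\xi,f\rangle ,$$

that is, $\langle\xi,f\rangle\le\varphi_G(f)$. Lemma 3.2 gives

$$r\sum_id(\xi_i)\le\varphi_G(0)=c-\|z\|.$$

Letting $r\to1$, we obtain $(I_{n,1})$. Lemma 4.1 completes the proof.

**Remark 4.1.** Step 1 of the proof of Theorem 1.3 uses only shears with a common direction. By (3.2), property $(C_{2,r})$ may therefore be replaced in that theorem by the closedness of $B_E-T(B_E)$ for all shears with $\|T-I\|\le2r$. In $L^1[0,1]$, for instance, this difference is closed whenever $\|T-I\|\le2$, and the constant $2$ cannot be increased.

## §5. An Application

We use three standard results.

(a) Every separable subspace of $E$ lies in a closed separable subspace $Y$ which admits a linear norm-preserving extension operator $Y^*\to E^*$ (see [12, 21]). The adjoint of this operator is a contractive projection $Q$ of $E^{**}$ onto $Y^{**}=Y^{\perp\perp}$.

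(b) If $\mu$ is finite and $E$ is separable, each $F\in L^1(\mu,E)^*$ has the form $\langle F,x\rangle=\int\langle f(\omega),x(\omega)\rangle\,d\mu$, where $f$ is weak\* measurable and $\|f(\omega)\|\le\|F\|$ for all $\omega$ (see [7, §1.5]).

(c) Let $(\Omega,\Sigma,\mu)$ be a complete finite measure space and $X$ a Polish space. A set in $\Sigma\otimes\mathrm{Borel}(X)$ whose sections over $\Omega$ are all nonempty has a measurable selection (see [6, Theorem III.22]).

**Proof of Theorem 1.5.** The proof has three steps.

**Step 1.** Suppose that each separable subspace of $E$ lies in a closed L-embedded subspace, separable or not. Let $z\in E$, and let $f,g,h\in E^*$ have norm less than 1. Choose a closed L-embedded subspace $Y$ containing all terms of a minimizing sequence of decompositions for $N_f\Box N_g\Box N_h(z)$. The infimum over decompositions in $Y$ is then the same as in $E$. It is attained, by Theorem 1.4 applied to $Y$. By Theorem 1.4 again, $E$ is L-embedded.

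**Step 2.** Let $E$ be L-embedded. We show that every $Y$ as in (a) is L-embedded. Define a linear operator $V$ on $Y^{**}$ by $V\zeta=Q\pi(\zeta)$. It is the identity on $Y$. Since $\zeta-V\zeta=Q(\zeta-\pi(\zeta))$, we have $\|\zeta-V\zeta\|+\|V\zeta\|\le\|\zeta\|$. Iterating,

$$\sum_{k=0}^{m-1}\|V^k\zeta-V^{k+1}\zeta\|+\|V^m\zeta\|\le\|\zeta\|\qquad(m\ge1).$$

So $P\zeta=\lim_mV^m\zeta$ exists. The map $P$ is linear, it is the identity on $Y$, and $\|\zeta-P\zeta\|+\|P\zeta\|=\|\zeta\|$. Moreover,

$$d(V^k\zeta)=\|V^k\zeta\|-\|\pi(V^k\zeta)\|\le\|V^k\zeta\|-\|V^{k+1}\zeta\|\longrightarrow0 .$$

Hence $P\zeta\in E\cap Y^{\perp\perp}=Y$. Replacing $\zeta$ by $\zeta-y$ with $y\in Y$, we obtain (1.1) for $Y$ and $P$. Together with Step 1, this proves (1).

**Step 3.** Let $E$ be L-embedded. By (1), each separable subspace of $L^1(\mu,E)$ lies in some $L^1(\mu|_{\Omega_0},Y)$, where $\Omega_0$ is $\sigma$-finite and $Y$ is a closed separable L-embedded subspace. By Step 1, we may thus assume that $E$ is separable and $\mu$ is $\sigma$-finite. A change of density and completion of the measure do not change the space isometrically. So we may also assume that $\mu$ is finite and complete.

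Let $z\in L^1(\mu,E)$. Let $F_1,F_2,F_3$ be functionals of norm at most $r<1$, represented by $f_1,f_2,f_3$ as in (b). The function

$$L(\omega,x_1,x_2)=N_{f_1(\omega)}(x_1)+N_{f_2(\omega)}(x_2)+N_{f_3(\omega)}(z(\omega)-x_1-x_2)$$

is measurable in $\omega$ and continuous on $E^2$. As $E$ is separable, $L$ is jointly measurable and $m(\omega)=\inf L(\omega,\cdot,\cdot)$ is measurable. By Theorem 1.4, this infimum is attained for every $\omega$.

Apply (c) to the set $\{L=m\}$ to get measurable minimizers $x_1(\omega),x_2(\omega)$. Put $x_3=z-x_1-x_2$. By (4.2),

$$(1-r)\sum_i\|x_i(\omega)\|\le m(\omega)\le2\|z(\omega)\| ,$$

so each $x_i$ belongs to $L^1(\mu,E)$. For any other decomposition $z=y_1+y_2+y_3$ in $L^1(\mu,E)$,

$$\sum_iN_{F_i}(y_i)=\int L(\omega,y_1(\omega),y_2(\omega))\,d\mu\ge\int m\,d\mu=\sum_iN_{F_i}(x_i).$$

Thus $N_{F_1}\Box N_{F_2}\Box N_{F_3}$ is exact. By Theorem 1.4, $L^1(\mu,E)$ is L-embedded.

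## Appendix

**Proof of Lemma 3.1.** Write $\varphi=\varphi_G$, and suppose that $f_0\in U$ and $\xi\in\partial\varphi(f_0)\setminus Z$. Replace $G$ by its image under $(x,t)\mapsto(x,\,t+\langle f_0,x\rangle-\varphi(f_0))$. We may then assume that $f_0=0$, $\varphi(0)=0$, $t\le0$ on $G$, and $\xi\le\varphi$ on $Z^*$. Let $M=\sup\{\|x\|;\ (x,t)\in G\}$, so that $\varphi$ is $M$-Lipschitz.

The point $(\xi,0)$ belongs to the weak\* compact set $\widetilde G\subset Z^{**}\times\,]-\infty,0]$. Otherwise it could be strictly separated from the weak\* closed convex set $\widetilde G-(\{0\}\times\mathbb R_+)$. This would give $f\in Z^*$ and $\lambda\ge0$ with

$$\langle\xi,f\rangle>\sup_{(x,t)\in G}(\lambda t+\langle f,x\rangle).$$

Since $t\le0$ on $G$, we could take $\lambda>0$. Then $\langle\xi,f/\lambda\rangle>\varphi(f/\lambda)$, a contradiction.

**Step 1.** Fix $0<\theta<\operatorname{dist}(\xi,Z)$. We choose alternately $f_n\in B_{Z^*}$ and $(x_n,t_n)\in G$, for $n\ge1$, such that

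$$\langle f_n,x_k\rangle=0\ \ (k<n),\qquad\langle\xi,f_n\rangle>\theta,\qquad\langle f_k,x_n\rangle>\theta\ \ (k\le n),\qquad t_n>-1/n .$$

The functional $f_n$ exists because the norm of $\xi$ on the annihilator of $\operatorname{span}\{x_k;\ k<n\}$ equals its distance to this span. The point $(x_n,t_n)$ exists because $(\xi,0)\in\widetilde G$.

Let $\beta>0$, let $g\in\operatorname{conv}\{f_j;\ j\ge1\}$, and let $h\in Z^*$ vanish at every $x_n$. Evaluating at $(x_n,t_n)$ and letting $n\to\infty$, we get

$$\varphi(\beta(g-h))\ge\beta\theta . \tag{A.1}$$

**Step 2.** Let $\mathcal F$ be the space of functions on $G$ of the form $ct+\langle g,x\rangle$, with $c\in\mathbb R$ and $g\in\operatorname{span}\{f_j\}$. It is separable for the uniform norm. Let $(F_m)$ list a countable dense subset of $\mathcal F$, each member infinitely often.

We construct infinite sets $\mathbb N=J_0\supset J_1\supset\cdots$. Given $J_{m-1}$, put $l_m(x)=\liminf_{j\in J_{m-1}}\langle f_j,x\rangle$, and choose $(y_m,\tau_m)\in G$ with

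$$F_m(y_m,\tau_m)-l_m(y_m)>\sup_G(F_m-l_m)-1/m .$$

Then choose $J_m\subset J_{m-1}$ along which $\langle f_j,y_m\rangle\to l_m(y_m)$. Let $J$ be an infinite set such that $J\setminus J_m$ is finite for every $m$, and put

$$\Lambda=\Big\{h\in Z^*;\ \liminf_{j\in J}\langle f_j,x\rangle\le\langle h,x\rangle\le\limsup_{j\in J}\langle f_j,x\rangle\ \text{ for all }x\in Z\Big\}.$$

The elements of $\Lambda$ lie in $B_{Z^*}$ and vanish at every $x_n$. Put $C_n=\operatorname{conv}\{f_j;\ j\in J,\ j\ge n\}$. Every weak\* cluster point of a sequence $g_n\in C_n$ belongs to $\Lambda$. In particular $\Lambda\ne\emptyset$.

For $h,h'\in\Lambda$ we have $\langle h,y_m\rangle=l_m(y_m)$ and $h'\ge l_m$. Hence

$$\sup_G(F_m-h)\ge\sup_G(F_m-h')-1/m.$$

By density and symmetry, $\sup_G(F-h)=\sup_G(F-h')$ for all $F\in\mathcal F$. Consequently, for $\beta>0$ and $g\in\operatorname{span}\{f_j\}$,

$$\varphi(g-\beta h)\ \text{ does not depend on } h\in\Lambda . \tag{A.2}$$

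**Step 3.** Fix $h_0\in\Lambda$. Choose $\beta\in\,]0,1[$ so small that $\rho=2\beta/(1-\beta)$ satisfies $\rho B_{Z^*}\subset U$ and $2M\rho\le\theta/4$. We choose $g_n\in C_n$ such that, with $s_0=0$ and $s_n=\sum_{i\le n}\beta^i(g_i-h_0)$,

$$\gamma_n:=\inf_{g\in C_n}\beta^{-n}\big[\varphi(s_{n-1}+\beta^n(g-h_0))-\varphi(s_{n-1})\big]>\theta/2 . \tag{A.3}$$

For $n=1$ this follows from (A.1). Assume it for $n$, and choose $g_n\in C_n$ with

$$\varphi(s_n)-\varphi(s_{n-1})\le\beta^n\gamma_n+\tfrac12\beta^{n+1}(\gamma_n-\theta/2).$$

For $g\in C_{n+1}$, the functional $g'=(g_n+\beta g)/(1+\beta)$ lies in $C_n$, and

$$s_n+\beta^{n+1}(g-h_0)=s_{n-1}+(\beta^n+\beta^{n+1})(g'-h_0).$$

Difference quotients of a convex function are nondecreasing, so

$$\varphi(s_n+\beta^{n+1}(g-h_0))-\varphi(s_{n-1})\ge(\beta^n+\beta^{n+1})\gamma_n .$$

Subtracting, we find $\gamma_{n+1}\ge\gamma_n-\frac12(\gamma_n-\theta/2)>\theta/2$. This completes the induction.

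**Step 4.** Let $h\in\Lambda$ be a weak\* cluster point of $(g_n)$, and put $s_n'=\sum_{i\le n}\beta^i(g_i-h)$. By (A.2) and (A.3),

$$\varphi(s'_n)-\varphi(s'_{n-1})=\varphi(s_n)-\varphi(s_{n-1})\ge\beta^n\theta/2 .$$

The limit $f=\lim s_n'$ satisfies $\|f-s_n'\|\le\rho\beta^n$ for all $n\ge0$. In particular $f\in U$, so $\varphi(f)=t+\langle f,x\rangle$ for some $(x,t)\in G$. For this point,

$$t+\langle s_n',x\rangle\ge\varphi(s_n')-2M\rho\beta^n,\qquad t+\langle s'_{n-1},x\rangle\le\varphi(s'_{n-1}).$$

Therefore $\langle g_n-h,x\rangle\ge\theta/2-2M\rho\ge\theta/4$ for every $n$. This contradicts the choice of $h$ as a weak\* cluster point of $(g_n)$, and Lemma 3.1 follows.
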